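# A COMPOSITE-STEP LIKE FILTER METHOD WITH $O(\epsilon^{-3/2})$ LINEARIZATIONS OF THE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a filter method for equality constrained problems in which each normal step is followed by several null-space steps. These steps use only values and gradients of the Lagrangian at a fixed multiplier. We assume that the objective and all first derivatives are bounded on a convex neighbourhood of the iterates, that the first derivatives are Lipschitz continuous there, and that the Jacobian has uniformly full rank at the iterates. Then the KKT residual tends to zero along the whole sequence. A residual $\epsilon$ is reached with $O(\epsilon^{-3/2})$ evaluations of the constraint vector and its Jacobian, and $O(\epsilon^{-2})$ evaluations of the Lagrangian. No second derivatives are used. If the Hessians are Hölder continuous with a known exponent $\nu$, the second count falls to $O(\epsilon^{-(4+3\nu)/(2+2\nu)})$. For problems with Lipschitz first derivatives, the exponent $3/2$ is optimal among deterministic methods that use these two kinds of evaluation and have dimension-free bounds.

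*Key words:* Composite-step like approaches, Filter methods, Equality constraints, Null-space steps, Global convergence, Evaluation complexity.

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$, $m<n$, are continuously differentiable. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and let $A^\dagger$ be its Moore–Penrose inverse. Norms are Euclidean or spectral. Put $L(x,\lambda)=f(x)+\lambda^Tc(x)$ and

$$P=I-A^\dagger A,\qquad \lambda(x)=-(A(x)^\dagger)^Tg(x),\qquad \chi(x)=\|P(x)g(x)\|+\|c(x)\|.$$

Then $\nabla_xL(x,\lambda(x))=P(x)g(x)$, and $\chi$ vanishes exactly at the KKT points. A subscript $k$ denotes evaluation at the iterate $x_k$.

Nie [15] proposed a filter method that takes tangential steps while the constraint violation is small, and restores feasibility otherwise. Its main theorem states that

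$$\liminf_{k\to\infty}\big(\|P_kg_k\|+\|c_k\|^2\big)=0 \tag{1.2}$$

for twice continuously differentiable functions, bounded iterates and regular constraints. We modify the method so that (1.2) holds with the full limit, and so that the number of linearizations of the constraints has the best possible order. The two ingredients are reviewed first.

### 1.1 Composite-Step Like Methods

A composite step is the sum of a normal component, which reduces the linearized infeasibility, and a tangential component in the null space of $A_k$. Yuan [20] observed that the two components converge at different speeds, and took several null-space steps per normal step. Nie [15] starts from the same observation. To measure what can be saved in this way, we distinguish two kinds of evaluation.

**Definition 1.** *A linearization at $x$ returns $f(x)$, $g(x)$, $c(x)$ and $A(x)$. A Lagrangian evaluation at $(x,\lambda)$ returns the number $L(x,\lambda)$ and the vector $\nabla_xL(x,\lambda)$.*

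A linearization involves $m+1$ gradients and is normally followed by a factorization. A Lagrangian evaluation involves one gradient. The known bounds for reaching $\chi\le\epsilon$ fall into two groups.

**A: First-order methods.** With Lipschitz first derivatives and regular constraints, SQP and inexact restoration methods need $O(\epsilon^{-2})$ iterations [1, 3, 5]. Each iteration linearizes the constraints. The switching method of Gratton and Toint [10] takes only $O(\epsilon^{-1})$ normal steps, but it too evaluates $c$ and $A$ in each of its $O(\epsilon^{-2})$ iterations. The framework [12] carries optimal unconstrained rates over to inequality constrained problems. Its local gradients are again computed from the constraints and their derivatives.

**B: Second-order methods.** The exponent $3/2$ in the optimality tolerance is attained in [4] and by Dimou and O'Neill [5]. These results need Lipschitz continuous Hessians, and the methods evaluate them.

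Theorem 1 gives $O(\epsilon^{-3/2})$ linearizations under the smoothness and rank assumptions of group A. The number of Lagrangian evaluations is $O(\epsilon^{-2})$, and it is $O(\epsilon^{-7/4})$ when the Hessians are Lipschitz and the method is told so. These last two exponents are the optimal ones for first-order methods without constraints [2, 21]. Theorem 3 shows that, with Lipschitz first derivatives and unrestricted dimension, no deterministic method improves the order $\epsilon^{-3/2}$. To our knowledge, both the upper and the lower bound on linearizations are new.

### 1.2 Filter Technique

Filters were introduced by Fletcher and Leyffer [7]. We use the sloping envelope of [8, 15], with constants $0<\gamma<\beta<1$.

**Definition 2.** *A filter $\mathcal F$ is a finite set of pairs $(p_j,\ell_j)$. A pair $(p,\ell)$ is acceptable to $\mathcal F$ if, for every pair in $\mathcal F$,*

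$$p\le\beta p_j\quad\text{or}\quad \ell+\gamma p\le \ell_j. \tag{1.3}$$

In [15] the two entries are $\|c\|^2$ and $f$. For a parameter $\sigma\ge1$ we take instead

$$p(x,\sigma)=\|c(x)\|^{3/2}+\sigma^{-1}\|P(x)g(x)\|^{3/2},\qquad \ell(x)=L(x,\lambda(x)). \tag{1.4}$$

The function $\ell$ goes back to Fletcher [6]. A Lagrangian value is used as a filter entry in [18], and an optimality residual in [17]. Stationarity of all accumulation points is known for the filter method of Gonzaga, Karas and Vanti [9], and fast local convergence for those of [18, 19]. Our method has both properties, the second when Newton-like candidates are supplied, together with the bounds above.

Section 2 describes the algorithm, and Section 3 proves its convergence. Section 4 contains the lower bound and some remarks.

## 2. Motivation

Let $\sigma=\sigma_k$ and $p_k=p(x_k,\sigma_k)$. The normal component is $v_k=-A_k^\dagger c_k$. Put $y_k=x_k+v_k$ and

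$$E_k=\{z: c_k+A_k(z-x_k)=0,\ \|z-x_k\|\le1\},\qquad \Psi(z)=L(z,\lambda_k),\qquad G(z)=P_k\nabla\Psi(z).$$

As in Robinson's method [16], the tangential component reduces $\Psi$ on the linearized constraints. After a step $s$, the function $\Psi$ predicts $\ell$ up to $O(\|s\|^3)$, and $G$ predicts the projected gradient up to $O(\|s\|^2)$. This is the accuracy of a second-order model, but it needs only Lipschitz first derivatives (Lemma 4). One linearization can therefore serve for a distance of order $\chi_k^{1/2}$.

Define

$$V(z)=\sigma\Big(\tfrac12\beta p_k+\Psi(y_k)-\Psi(z)\Big).$$

We look for a point $z\in E_k$ such that

$$3\|G(z)\|^{3/2}+\sigma^2\|z-y_k\|^3\le V(z). \tag{2.1}$$

The powers in (2.1) are those of cubic regularization [14]. Large infeasibility is removed by damped Newton steps.

**Algorithm 1.** *Restoration Algorithm* (input $x,\sigma$)

1. If $\|c(x)\|\le\sigma^{-1/2}$, return $x$.
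2. Let $v=-A(x)^\dagger c(x)$. Find the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\|v\|\le1$ and $\|c(x+\alpha v)\|\le(1-\alpha/2)\|c(x)\|$. Set $x:=x+\alpha v$ and go to 1.

The null-space steps depend on a parameter $\nu\in[0,1]$. For $\nu=0$ they are gradient steps. For $\nu>0$ they are restarted heavy-ball steps. Restarts and averaging of this kind are due to Li and Lin [11] and to Marumo and Takeda [13], and the undamped recursion is that of [13]. Here the target level $e$ rises with the decrease already obtained, which leads to (2.1).

**Algorithm 2.** *Tangential Algorithm*

0. Set $z:=y_k$. If this or any later point lies outside $E_k$, stop with failure without evaluating there.
1. Let $e=V(z)^{2/3}/8$. If $\|G(z)\|\le e$, return $z$. Otherwise set
$$K=\lceil e^{-\nu/(2+2\nu)}\rceil,\qquad w=Ke/\sigma^2,\qquad z_0=z,\qquad d_0=0.$$
2. For $t=1,\dots,K$, set $d_t=d_{t-1}-\sigma^{-2}G(z_{t-1})$ and $z_t=z_{t-1}+d_t$, and go to 4 as soon as $\|d_t\|\ge w$.
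3. Return $\bar z=(z_0+\dots+z_{K-1})/K$.
4. Let $z'$ be whichever of $z_{t-1},z_t$ has the smaller value of $\Psi$. If $\Psi(z')>\Psi(z_0)-\sigma^2\|d_t\|^2/4$, stop with failure. Otherwise set $z:=z'$ and go to 1.

One execution of Step 2, with the Step 3 or 4 that follows, is called an *epoch*.

**Algorithm 3.** *Composite-Step Like Filter Algorithm*

*Step 0:* Choose $0<\gamma<\beta<1$, $\nu\in[0,1]$ and a starting point $x_{\rm in}$. Set $\sigma_0=1$ and obtain $x_0$ from Algorithm 1 with input $x_{\rm in},\sigma_0$. Set $\mathcal F=\{(p_0,\ell_0)\}$ and $k=0$.

*Step 1:* If $\chi_k=0$, stop. Otherwise compute $\lambda_k$ and $y_k$.

*Step 2:* Optionally, test one candidate point, and take it as $x^+$ if it lies in $E_k$ and satisfies (2.1). If no candidate is taken, obtain $x^+$ from Algorithm 2. If Algorithm 2 fails, go to Step 5.

*Step 3:* Linearize at $x^+$. If $\|c(x^+)\|>\sigma_k^{-1/2}$, or if $(p(x^+,\sigma_k),\ell(x^+))$ is not acceptable to $\mathcal F$, go to Step 5.

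*Step 4:* Set $x_{k+1}=x^+$ and $\sigma_{k+1}=\sigma_k$, and add $(p_{k+1},\ell_{k+1})$ to $\mathcal F$. Set $k:=k+1$ and go to Step 1.

*Step 5:* Set $\sigma_{k+1}=2\sigma_k$ and obtain $x_{k+1}$ from Algorithm 1 with input $x_k,\sigma_{k+1}$. Reset $\mathcal F=\{(p_{k+1},\ell_{k+1})\}$. Set $k:=k+1$ and go to Step 1.

The method has the following features.

(1) It needs no Lipschitz constant and no target accuracy.

(2) Every accepted point enters the filter, and there is no switching condition.

(3) The optional candidate may come from any quadratic subproblem, for instance a quasi-Newton one. Testing it costs two Lagrangian evaluations. The work of forming it is not counted below, and it is never required.

## 3. The Convergence of the Algorithm

In the following assumption, the iterates include those of Algorithm 1.

**Assumption 1.** *There are $M\ge1$ and a convex set $X$, containing the closed unit ball about every iterate, with these properties.*

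*(1) On $X$, we have $|f|,\|g\|,\|A\|\le M$, and $g$ and $A$ are Lipschitz continuous with constant $M$. Also $\|c(x_{\rm in})\|\le M$.*

*(2) At every iterate, $A$ has full row rank and $\|A^\dagger\|\le M$.*

*(3) If $\nu>0$, the Hessians of $f$ and of $u^Tc$, $\|u\|\le1$, exist on $X$ and are $\nu$-Hölder continuous there with constant $M$.*

For $\nu=0$ this holds whenever $f,c$ are twice continuously differentiable, the iterates are bounded, and $(AA^T)^{-1}$ is bounded on them, as in the setting of [15].

Assumption 1 is in force throughout this section. The letter $C$ denotes positive constants that depend only on $M,\beta,\gamma,\nu$ and may change from line to line. "For large $\sigma$" means for all $\sigma$ above such a constant.

By construction $\|c_k\|\le\sigma_k^{-1/2}\le1$. Hence

$$\|\lambda_k\|\le M^2,\quad \|v_k\|\le M\|c_k\|,\quad |\ell_k|+\chi_k\le C,\quad \frac{\chi_k^{3/2}}{\sqrt2\,\sigma_k}\le p_k\le C\sigma_k^{-3/4}. \tag{3.1}$$

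In particular, $\nabla\Psi$ is bounded by $C$ and is $C$-Lipschitz on $X$. We begin with the termination of the two inner algorithms.

**Lemma 1.** *Each call of Algorithm 1 terminates after at most $C(1+\log\sigma)$ linearizations.*

*Proof.* During a call $\|c(x)\|\le M$, so $\|v\|\le M\|c(x)\|\le M^2$. If $\alpha\le M^{-4}$, then $\alpha\|v\|\le1$ and

$$\|c(x+\alpha v)\|\le(1-\alpha)\|c(x)\|+\tfrac12M^3\alpha^2\|c(x)\|^2\le(1-\alpha/2)\|c(x)\|.$$

Thus each search ends after at most $C$ trials, and it multiplies $\|c\|$ by at most $1-M^{-4}/4$. ∎

**Lemma 2.** *For every $\sigma\ge1$, Algorithm 2 terminates after at most $C\sigma\chi_k^{-1/(2+2\nu)}$ Lagrangian evaluations. It uses no linearization.*

*Proof.* Put $\mu=\nu/(2+2\nu)\le1/4$. An epoch starts only if $e<\|G(z)\|$. Therefore, in every epoch,

$$e\le C,\qquad e^{-\mu}\le K\le Ce^{-\mu}. \tag{3.2}$$

An epoch costs at most $K+1$ evaluations. Unless it ends the algorithm, it increases $V$ by at least

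$$\frac{\sigma^3w^2}{4}=\frac{K^2e^2}{4\sigma}\ge \frac{e^{2-2\mu}}{4\sigma}.$$

Let $V_0=V(y_k)$ and $e_i=(2^iV_0)^{2/3}/8$. By (3.1), $e_0\ge\chi_k/C$. An epoch that starts with $V\in[2^iV_0,2^{i+1}V_0)$ has $e_i\le e<2e_i$. If there are such epochs, then $e_i\le C$, and their number is at most

$$1+C\sigma e_i^{2\mu-1/2}\le C\sigma e_i^{2\mu-1/2}.$$

Together they cost at most $C\sigma e_i^{\mu-1/2}=C\sigma e_i^{-1/(2+2\nu)}$ evaluations. These bounds form a geometric series in $i$, whose sum is at most $C\sigma\chi_k^{-1/(2+2\nu)}$. The evaluation at $y_k$ is absorbed because $\chi_k\le C$. ∎

**Lemma 3.** *For large $\sigma$, Algorithm 2 does not fail, and the point it returns satisfies (2.1).*

*Proof.* Let $H(a)=P_k\nabla^2\Psi(a)$ if $\nu>0$, and $H(a)=0$ if $\nu=0$. For $a,b\in E_k$, Assumption 1 gives

$$\|G(b)-G(a)-H(a)(b-a)\|\le C\|b-a\|^{1+\nu}. \tag{3.3}$$

Integration along the segment from $a$ to $b$ yields

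$$\big|\Psi(b)-\Psi(a)-\tfrac12(G(a)+G(b))^T(b-a)\big|\le C\|b-a\|^{2+\nu}. \tag{3.4}$$

We show by induction that, at every visit to Step 1,

$$\|z-y_k\|\le C_1\sigma^{-1}V(z)^{1/3}, \tag{3.5}$$

where $C_1$ is the constant found in (3.8) below. This holds at $z=y_k$, and $y_k\in E_k$ for large $\sigma$. If Step 1 returns $z$, then (3.5) bounds the left side of (2.1) by $3e^{3/2}+C_1^3V(z)/\sigma$. This is at most $V(z)$ for large $\sigma$.

Now consider an epoch whose starting point satisfies (3.5). Write $V=V(z_0)=(8e)^{3/2}$ and $R=Kw$. By (3.2), $R\le C\sigma^{-2}e^{1/(1+\nu)}$, and

$$V\le C,\qquad R\le C\sigma^{-2}e^{1/2},\qquad R^{1+\nu}\le C\sigma^{-2}e,\qquad Kw^\nu\le C. \tag{3.6}$$

Each computed $d_t$ satisfies $\|d_t\|\le w+C\sigma^{-2}\le C\sigma^{-2}$, and $\|z_t-z_0\|\le R+\|d_t\|$. Hence

$$\|z_t-x_k\|\le M\sigma^{-1/2}+CC_1\sigma^{-1}+C\sigma^{-2}.$$

So for large $\sigma$ the epoch stays in $E_k$.

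We have $G(z_i)=\sigma^2(d_i-d_{i+1})$. Suppose that $d_{j+1}$ has been computed, so that $\|d_i\|<w$ for $i\le j$. Apply (3.4) to $z_{i-1},z_i$ and sum over $i=1,\dots,j$. The inner products telescope, and we obtain

$$\big|\Psi(z_j)-\Psi(z_0)+\tfrac12\sigma^2d_j^Td_{j+1}\big|\le CKw^{2+\nu}\le Cw^2. \tag{3.7}$$

There are two cases.

(1) *The epoch reaches Step 4.* The Lipschitz continuity of $G$ gives

$$\Psi(z_t)\le\Psi(z_{t-1})+\sigma^2(d_{t-1}-d_t)^Td_t+C\|d_t\|^2.$$

Add $\Psi(z_{t-1})$ to both sides, and use (3.7) with $j=t-1$ and $w\le\|d_t\|$. Then

$$\Psi(z_t)+\Psi(z_{t-1})\le2\Psi(z_0)-(\sigma^2-C)\|d_t\|^2.$$

Thus the test in Step 4 is passed for large $\sigma$. Put $V'=V(z')$, so that $V'-V\ge\sigma^3\|d_t\|^2/4$. We claim that

$$\|z'-z_0\|\le C_1\sigma^{-1}\big(V'^{1/3}-V^{1/3}\big). \tag{3.8}$$

Suppose first that $V'\le2V$. Since $\|z'-z_0\|\le K\|d_t\|$ and $\|d_t\|\ge w$, we have $V'-V\ge\sigma e\|z'-z_0\|/4$. Moreover,

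$$V'^{1/3}-V^{1/3}\ge\frac{V'-V}{3(2V)^{2/3}}\ge\frac{V'-V}{Ce},$$

which gives (3.8).

Suppose next that $V'>2V$. Then $V'^{1/3}-V^{1/3}\ge V'^{1/3}/5$. Also,

$$R\le C\sigma^{-2}V'^{1/3},\qquad \|d_t\|^3\le C\sigma^{-2}\|d_t\|^2\le C\sigma^{-5}V'.$$

Now (3.8) follows from $\|z'-z_0\|\le R+\|d_t\|$.

In both cases the constant in (3.8) is obtained without using (3.5). Adding (3.8) to (3.5) proves (3.5) at $z'$.

(2) *The epoch reaches Step 3.* Then $\|d_t\|<w$ for all $t\le K$, and $\|z_t-\bar z\|\le R$ for $t<K$. The mean of $G(z_0),\dots,G(z_{K-1})$ is $-\sigma^2d_K/K$, whose norm is less than $e$. Averaging (3.3) with $a=\bar z$ and $b=z_t$ gives, for large $\sigma$,

$$\|G(\bar z)\|\le e+CR^{1+\nu}\le2e.$$

By (3.7), $\Psi(z_t)\le\Psi(z_0)+C\sigma^2w^2$ for $t<K$. Summation by parts gives

$$\sum_{t=0}^{K-1}G(z_t)^T(\bar z-z_t)=-\sigma^2\sum_{t=1}^{K-1}\|d_t\|^2-\sigma^2d_K^T(\bar z-z_{K-1})\le\sigma^2Kw^2.$$

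Average (3.4) with $a=z_t$ and $b=\bar z$. The terms containing $G(\bar z)$ cancel. Since $\sigma^2w^2=eR$, we get from (3.6)

$$\Psi(\bar z)-\Psi(z_0)\le C\sigma^2w^2+CR^{2+\nu}\le CeR\le C\sigma^{-2}V.$$

Hence $V(\bar z)\ge(1-C/\sigma)V$. By (3.5) and (3.6), $\|\bar z-y_k\|\le C\sigma^{-1}V^{1/3}$. So the left side of (2.1) at $\bar z$ is at most $(3/8+C/\sigma)V$, and (2.1) holds for large $\sigma$. ∎

The next lemma compares the subproblem with the true problem. It does not use part (3) of Assumption 1.

**Lemma 4.** *Let $x^+\in E_k$ and $s=x^+-x_k$, with $\|s\|\le1/(2M^2)$. Then*

$$\|c(x^+)\|\le C\|s\|^2,\qquad \|P(x^+)g(x^+)\|\le\|G(x^+)\|+C\|s\|^2, \tag{3.9}$$

$$\ell(x^+)\le\Psi(x^+)+C\|s\|^3,\qquad \Psi(y_k)\le\ell_k+C\|c_k\|^2. \tag{3.10}$$

*Proof.* A subscript $+$ denotes evaluation at $x^+$. The first bound follows from $c_k+A_ks=0$.

Write $q=\nabla\Psi(x^+)=P_kg_k+r$, where $\|r\|\le C\|s\|$. Then $q=G(x^+)+A_k^T\omega$ with

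$$\omega=(A_k^\dagger)^Tq=(A_k^\dagger)^Tr,$$

so that $\|\omega\|\le C\|s\|$. Since $P_+A_+^T=0$,

$$P_+g_+=P_+q=P_+G(x^+)+P_+(A_k-A_+)^T\omega.$$

This proves the second bound.

The smallest singular value of $A_+$ is at least $1/M-M\|s\|\ge1/(2M)$. Furthermore,

$$\lambda_+-\lambda_k=-(A_+A_+^T)^{-1}A_+q,\qquad A_+q=(A_+-A_k)P_kg_k+A_+r.$$

Thus $\|\lambda_+-\lambda_k\|\le C\|s\|$, and $\ell_+-\Psi(x^+)=(\lambda_+-\lambda_k)^Tc_+\le C\|s\|^3$.

Finally, $\nabla\Psi(x_k)=P_kg_k$ is orthogonal to $v_k$. Hence $\Psi(y_k)\le\ell_k+C\|v_k\|^2\le\ell_k+C\|c_k\|^2$. ∎

**Lemma 5.** *For large $\sigma_k$, iteration $k$ does not reach Step 5. Consequently $\sigma_k\le C$ for all $k$, and Step 5 is executed at most $C$ times.*

*Proof.* Let $\sigma=\sigma_k$ be large. By Lemma 3, Step 2 produces a point $x^+=y_k+h$ satisfying (2.1), that is,

$$\Psi(x^+)+3\sigma^{-1}\|G(x^+)\|^{3/2}+\sigma\|h\|^3\le\Psi(y_k)+\tfrac12\beta p_k. \tag{3.11}$$

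With (3.1) this gives $\sigma\|h\|^3\le C\|h\|+C\sigma^{-3/4}$. Whether or not $\|h\|\ge\sigma^{-3/4}$, it follows that $\|h\|^2\le C/\sigma$. Thus

$$\|s\|^2=\|v_k\|^2+\|h\|^2\le C/\sigma.$$

So Lemma 4 applies, and $\|c(x^+)\|\le C/\sigma\le\sigma^{-1/2}$.

Put $p^+=p(x^+,\sigma)$ and $\ell^+=\ell(x^+)$. From (3.9) and $(a+b)^{3/2}\le\sqrt2(a^{3/2}+b^{3/2})$,

$$2p^+\le3\sigma^{-1}\|G(x^+)\|^{3/2}+C\|s\|^3.$$

Combine this with (3.10), (3.11) and $\|s\|^3\le C(\|c_k\|^2+\|h\|^3)$. Since $\|c_k\|^2\le\sigma^{-1/4}p_k$, we obtain for large $\sigma$

$$\ell^++2p^+\le\ell_k+\tfrac12\beta p_k+C\|c_k\|^2-(\sigma-C)\|h\|^3\le\ell_k+\beta p_k. \tag{3.12}$$

The pairs in $\mathcal F$ come from consecutive iterations $j\le k$ with the same value of $\sigma$. Inequality (3.12) holds at each of these iterations, so $\ell_j+\beta p_j$ is nonincreasing in $j$. Hence

$$\ell^++2p^+\le\ell_j+\beta p_j$$

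for every pair in $\mathcal F$. If $p^+>\beta p_j$, then $\ell^++p^+\le\ell_j$. As $\gamma<1$, condition (1.3) holds and $x^+$ is accepted.

The last assertion follows because $\sigma_k$ changes only in Step 5, where it is doubled. ∎

The following is a quantitative form of the usual argument that the first filter entry tends to zero, as in [8] and [15, Lemma 2].

**Lemma 6.** *For every $\delta>0$, at most $C/\delta$ indices $k$ satisfy $p_k>\delta$.*

*Proof.* By Lemma 5 it suffices to count indices with one fixed value of $\sigma_k$. Let $j<k$ be two such indices with $p_j,p_k\in(\tau,\tau/\beta]$. Then $p_k>\beta p_j$, so (1.3) forces $\ell_k\le\ell_j-\gamma\tau$.

By (3.1), this interval therefore contains $p_k$ for at most $1+C/\tau$ indices, and for none if $\tau\ge C$. The count is thus at most $C/\tau$. Summing over $\tau=\delta\beta^{-i}$, $i\ge0$, proves the lemma. ∎

We can now prove the main result.

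**Theorem 1.** *Under Assumption 1, Algorithm 3 either stops at a KKT point or generates a sequence with*

$$\lim_{k\to\infty}\big(\|P_kg_k\|+\|c_k\|\big)=0,$$

*all of whose accumulation points are KKT points.*

*For every $\epsilon\in(0,1]$, at most $C\epsilon^{-3/2}$ iterations have $\chi_k>\epsilon$. These iterations and Step 0 together use at most*

$$C\epsilon^{-3/2}\ \text{ linearizations}\qquad\text{and}\qquad C\epsilon^{-\frac{4+3\nu}{2+2\nu}}\ \text{ Lagrangian evaluations}.$$

*The constant $C$ depends only on $M,\beta,\gamma,\nu$.*

*Proof.* By Lemmas 1 and 2, every iteration is finite. By (3.1) and Lemma 5, $\chi_k>\epsilon$ implies $p_k>\epsilon^{3/2}/C$. Lemma 6 now bounds the number of these iterations. Since $\epsilon$ is arbitrary, $\chi_k\to0$ when the sequence is infinite.

If $x_k\to x^*$ along a subsequence, then the bounded sequence $\lambda_k$ converges to some $\lambda^*$ along a further subsequence. By continuity, $c(x^*)=0$ and $g(x^*)+A(x^*)^T\lambda^*=0$.

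By Lemmas 1 and 5, all calls of Algorithm 1 together use at most $C$ linearizations. Apart from these, each iteration uses at most one. By Lemmas 2 and 5, an iteration with $\chi_k>\epsilon$ uses at most $C\epsilon^{-1/(2+2\nu)}$ Lagrangian evaluations. Finally,

$$\frac32+\frac1{2+2\nu}=\frac{4+3\nu}{2+2\nu}.\qquad ∎$$

The filter does not obstruct fast local steps.

**Theorem 2.** *Let Assumption 1 hold and let the sequence be infinite. Suppose that for all large $k$, Step 2 tests a candidate $\hat z_k=y_k+\hat h_k$ with*

$$A_k\hat h_k=0,\qquad\|\hat h_k\|=O(\chi_k),\qquad\|G(\hat z_k)\|=o(\chi_k).$$

*Then $x_{k+1}=\hat z_k$ for all large $k$, and $x_k$ converges Q-superlinearly to a KKT point. The rate is Q-quadratic if $\|G(\hat z_k)\|=O(\chi_k^2)$.*

*Proof.* Since $\chi_k\to0$, the candidate eventually lies in $E_k$. On the segment from $y_k$ to $\hat z_k$ we have $\|\nabla\Psi\|=O(\chi_k)$. Hence

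$$V(\hat z_k)\ge\chi_k^{3/2}/C-O(\chi_k^2),$$

while the left side of (2.1) is $o(\chi_k^{3/2})$. So the candidate is taken for all large $k$, and by Lemma 5 it is eventually always accepted. By (3.9),

$$\chi_{k+1}\le\|G(\hat z_k)\|+O(\chi_k^2)=o(\chi_k). \tag{3.13}$$

As $\|x_{k+1}-x_k\|=O(\chi_k)$, the sequence converges to a point $x^*$, and $\|x_k-x^*\|=O(\chi_k)$. By Theorem 1, $x^*$ is a KKT point with some multiplier $\lambda^*$. Conversely, $\chi_k=O(\|x_k-x^*\|)$, because $c(x^*)=0$ and

$$P_kg_k=P_k\big(\nabla_xL(x_k,\lambda^*)-\nabla_xL(x^*,\lambda^*)\big).$$

Both rates now follow from (3.13). ∎

By Taylor's theorem, the null-space Newton step for $\Psi$ at $y_k$ satisfies the hypotheses of Theorem 2 if $\nabla^2\Psi$ is equicontinuous on $X$ over all $k$ and the reduced Hessians have uniformly bounded inverses.

## 4. A Lower Bound and Remarks

By a *deterministic method* we mean one that is defined in every dimension and accesses (1.1) only through the evaluations of Definition 1. Its queries and its output are functions of the earlier answers. Algorithm 3 without candidates is such a method.

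The proof below follows the chain and resisting-oracle technique of Carmon, Duchi, Hinder and Sidford [2]. The new feature is that every link of the chain passes through a constraint, in a direction that only a linearization reveals.

**Theorem 3.** *There are absolute constants $M_0$ and $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $N$ be any positive integer, and put $T=\lfloor(2\epsilon)^{-3/2}\rfloor$. Consider a deterministic method that makes at most $N$ Lagrangian evaluations and fewer than $T$ linearizations. Then there is a problem (1.1), with $m=2(N+T)+1$ and $n=2m$, such that:*

*(1) $f$ and $c$ are infinitely differentiable, and $c(0)=0$;*

*(2) the bounds in parts (1) and (2) of Assumption 1 hold on all of $R^n$, with $M=M_0$ and $x_{\rm in}=0$;*

*(3) the output $x$ of the method satisfies $\chi(x)>\epsilon$.*

*This remains true if both kinds of evaluation return derivatives of all orders with respect to $x$.*

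*Proof.* Fix infinitely differentiable functions $S,\zeta:R\to R$ with compact support such that

$$S(t)=t\ \ (|t|\le1),\qquad\zeta(t)=1\ \ (|t|\le\tfrac14),\qquad\zeta(t)=0\ \ (|t|\ge\tfrac12).$$

Let $B\ge1$ bound these functions and their first two derivatives. Put $\delta=2\epsilon$, and choose $\epsilon_0$ so that $\sqrt\delta\le1/(4B^3)$.

Write $x=(\xi,\eta)\in R^m\times R^m$. For orthonormal vectors $a_0,\dots,a_T$ and orthonormal vectors $u_1,\dots,u_T$ in $R^m$, put $\xi_i=a_i^T\xi$ and $\eta_i=u_i^T\eta$. For $0\le j\le T$ define

$$f^{(j)}(x)=-\delta^{3/2}\sum_{i=0}^jS(\xi_i/\sqrt\delta)+\delta^2\sum_{i=1}^j\zeta(\eta_i/\delta)\,S(\xi_i/\delta),$$

$$c^{(j)}(x)=\eta-\delta\sum_{i=1}^j\big(1-\zeta(\xi_{i-1}/\sqrt\delta)\big)u_i.$$

The problem is given by $f=f^{(T)}$ and $c=c^{(T)}$.

*The bounds.* Since $T\le\delta^{-3/2}$, the function $f$ is bounded by an absolute constant. In the coordinates $\xi_i,\eta_i$, each partial derivative of $f$ is $O(\delta)$, so $\|g\|^2=O(T\delta^2)=O(1)$. The Hessian of $f$ is block diagonal, with bounded blocks of order at most two. The Jacobian is $A=(D(\xi),\,I)$, where

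$$D(\xi)=\sqrt\delta\sum_{i=1}^T\zeta'(\xi_{i-1}/\sqrt\delta)\,u_ia_{i-1}^T.$$

By orthonormality, $\|D\|\le B$ and $D$ is $B$-Lipschitz. Also $AA^T\succeq I$ and $c(0)=0$. This proves (1) and (2).

*Points with $\xi_T=0$ have $\chi>\epsilon$.* We may suppose that $\|c(x)\|\le\epsilon$. Let $i$ be the smallest index with $|\xi_i|<\sqrt\delta$. If $i\ge1$, then $|\xi_{i-1}|\ge\sqrt\delta$, so $u_i^Tc(x)=\eta_i-\delta$. Hence $\eta_i\ge\delta/2$ and $\zeta(\eta_i/\delta)=0$. Therefore $\partial f/\partial\xi_i=-\delta$, and this also holds if $i=0$.

The vector

$$s=\big(a_i,\ -\sqrt\delta\,\zeta'(\xi_i/\sqrt\delta)\,u_{i+1}\big),$$

with second component zero if $i=T$, satisfies $A(x)s=0$. For $i<T$ we have $|\partial f/\partial\eta_{i+1}|\le B^2\delta$. Thus

$$\|P(x)g(x)\|\ge\frac{|g(x)^Ts|}{\|s\|}\ge\frac{\delta(1-B^3\sqrt\delta)}{1+B\sqrt\delta}\ge\frac35\delta>\epsilon.$$

*Choice of the vectors.* Fix any unit vector $a_0$ and run the method. When it requests its $j$-th linearization, choose unit vectors as follows:

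- $a_j$ is orthogonal to the earlier $a_i$ and to the $\xi$-parts of all points queried so far, including the present one;
- $u_j$ is orthogonal to the earlier $u_i$, to the $\eta$-parts of all these points, and to all multipliers queried so far.

Answer this linearization, and all Lagrangian evaluations before the next one, from $f^{(j)}$ and $c^{(j)}$. Before the first linearization, use $j=0$. When the method stops, choose the remaining vectors by the same rule, counting the output as a queried point. Each choice is subject to at most $2(N+T)<m$ linear conditions, so it is possible. There are fewer than $T$ linearizations, so the output has $\xi_T=0$.

It remains to check that the answers are those of $f$ and $c$. At a point answered with index $j$, we have $\xi_i=\eta_i=0$ for all $i>j$. Near that point the two terms of $f$ with such an index $i$ sum to $-\delta\xi_i+\delta\xi_i=0$. The terms of $c$ with $i\ge j+2$ also vanish near that point.

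Only the term of $c$ with $i=j+1$ is left. At the $j$-th linearization we have $\xi_j=0$, so this term vanishes near the queried point. At a Lagrangian evaluation we have $\lambda^Tu_{j+1}=0$, so it does not contribute to $L(\cdot,\lambda)$. In each case the function used for the answer agrees with the true one on a neighbourhood of the queried point. The method therefore behaves on $(f,c)$ exactly as described, and (3) follows. ∎

For $\nu=0$, Theorems 1 and 3 show that the worst-case number of linearizations is of exact order $\epsilon^{-3/2}$. No dimension-free budget of Lagrangian evaluations lowers this order, and a budget of $O(\epsilon^{-2})$ attains it. On the question in [15] of how many null-space steps to take per normal step, Lemma 2 shows that $O(\chi_k^{-1/2})$ are enough for this. With Lipschitz Hessians and $\nu=1$, $O(\chi_k^{-1/4})$ steps give the same upper bound on linearizations.

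The results have the following limits.

(1) Theorem 1 concerns Algorithm 3, not the unmodified algorithm of [15]. It assumes uniformly full rank, and it needs $\nu$ as an input. The choice $\nu=0$ is always admissible.

(2) In our model, reading the vector $c(x)$ counts as a linearization. Theorem 3 does not bound the number of Jacobians needed when that vector is free. In practice a Lagrangian evaluation may compute $c$ internally, and the saving then lies in Jacobians and factorizations.

(3) Theorem 3 is proved for deterministic methods, in a dimension that grows with $N$ and $1/\epsilon$. The Hölder constants of the Hessians in its example are not uniform in $\epsilon$. We do not know whether $3/2$ remains optimal for $\nu>0$.

(4) The parameter $\sigma_k$ never decreases, which may be conservative in computation. We report no numerical experiments.
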